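# STRONG CONVERGENCE OF TWO INERTIAL SHRINKING ALGORITHMS IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the two inertial shrinking projection algorithms of Tan and Xu from Hilbert spaces to uniformly convex and uniformly smooth Banach spaces, and from nonexpansive mappings to closed quasi-nonexpansive mappings with a common fixed point. The shrinking sets are no longer convex, and we replace the metric projection by a selection rule which reduces to it in Hilbert spaces. The iterates converge strongly to the image of the initial point under the sunny nonexpansive retraction onto the solution set. Neither demiclosedness, nor Opial's condition, nor a weakly continuous duality mapping is assumed. An explicit algorithm reaches the same limit when the moduli of the space and a bound on the distance to the solution set are known. An example in $L^4$ shows that Halpern's iteration can fail to converge strongly in this setting.

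**Keywords.** Hierarchical fixed point problem; Inertial algorithm; Variational inclusion problem; Quasi-nonexpansive mapping; Sunny nonexpansive retraction; Strong convergence.

## 1. INTRODUCTION

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, for instance $L^q$ with $1<q<\infty$, and $C\subset E$ is nonempty, closed and convex. We write $J:E\to E^*$ for the duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A mapping $T:C\to C$ with nonempty fixed point set $\mathrm{Fix}(T)$ is called (i) *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\mathrm{Fix}(T)$; (ii) *closed* if $u_n\to u$ and $Tu_n\to u$ imply $Tu=u$; (iii) *demiclosed* if $u_n\rightharpoonup u$ and $Tu_n-u_n\to0$ imply $Tu=u$. Continuous mappings and demiclosed mappings are closed. A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the argument lies in $C$. In a Hilbert space, the sunny nonexpansive retraction onto a closed convex set $K$ is the metric projection $P_K$.

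For $A:E\to E$ and an $m$-accretive operator $B$, the variational inclusion problem is
$$\text{find } x^*\in E\quad\text{such that } 0\in(A+B)x^*. \tag{1.1}$$
Its solution set $\Phi$ is the fixed point set of $F=(I+\mu B)^{-1}(I-\mu A)$, $\mu>0$. The hierarchical fixed point problem of Moudafi and Maingé [1] for $S,T:C\to C$ takes the form
$$\text{find } x^*\in\mathrm{Fix}(T)\quad\text{such that }\langle (I-S)x^*,J(x^*-x)\rangle\le0,\quad\forall x\in\mathrm{Fix}(T). \tag{1.2}$$
Let $\Psi$ be its solution set. As in [2], we seek a point of
$$\Upsilon=\Phi\cap\Psi\cap\mathrm{Fix}(S)=\mathrm{Fix}(F)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(T).$$
The equality holds because every common fixed point of $S$ and $T$ solves (1.2).

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method. Tan and Xu [2] combined it with inertia and with the schemes of Malitsky and Semenov [4] and Kazmi et al. [5]:
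$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ z_{n+1}=F\big((1-\psi_n)w_n+\psi_n(\nu_nSz_n+(1-\nu_n)Tz_n)\big),\\ C_{n+1}=\{p\in C_n:\|z_{n+1}-p\|^2\le(1-\psi_n)\|w_n-p\|^2+\psi_n\|z_n-p\|^2\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases} \tag{1.3}$$
Their main theorem gives $x_n\to P_\Upsilon x_0$ in a Hilbert space. It assumes that $\Upsilon\neq\emptyset$, $S$ and $T$ are nonexpansive, $A$ is $\chi$-inverse strongly monotone, $0<\mu<2\chi$, $\{\delta_n\}$ is bounded, and $\psi_n,\nu_n$ stay away from $0$ and $1$. See [6, 7] for related inertial methods in Hilbert spaces.

Outside Hilbert spaces, the sets $C_n$ in (1.3) need not be convex. Matsushita and Takahashi [8] and Kimura and Takahashi [9] recover convexity by using relatively nonexpansive mappings, which are defined through a Bregman distance instead of the norm. For nonexpansive mappings, the method of [10] projects onto convex hulls of whole sets of approximate fixed points, so each step uses the mapping on all of $C$.

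Another approach is Halpern's iteration [11]. For nonexpansive mappings in uniformly smooth spaces it converges to the sunny nonexpansive retraction [12, 13]; see [14] for problem (1.1) and [15, 16] for recent refinements. Maingé [17] treated demiclosed quasi-nonexpansive mappings in Hilbert spaces. The usual transfer of his argument to Banach spaces needs a weakly sequentially continuous duality mapping, which $L^q[0,1]$ lacks for $q\ne2$ [18]. Example 6.3 below shows that the conclusion itself fails in $L^4$.

In this paper, we change only the last line of (1.3). We prove strong convergence to the sunny nonexpansive retraction of $x_0$ onto $\Upsilon\ne\emptyset$ for all closed quasi-nonexpansive $S,T,F$. Both theorems of [2] are special cases. To our knowledge, no method with finitely many evaluations per step was known to reach this limit in $L^q[0,1]$, $q\neq2$, even for a single continuous, demiclosed, quasi-nonexpansive mapping.

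The selection rule uses several classical ideas. It runs Halpern's iteration with a Chebyshev-type center, which is a minimal point in the sense of Beauzamy and Maurey [19]. The convergence of centers along nested sets follows Edelstein's argument [20]. The main estimate, Lemma 2.4, adapts the comparison of a trajectory with its time shift from nonlinear semigroup theory [21]. The rule involves min–max problems over nonconvex sets, and we claim no rate or numerical efficiency.

Section 2 constructs the rule. Sections 3 and 4 contain the two inertial algorithms, Section 5 gives an explicit algorithm under additional information, and Section 6 presents examples.

## 2. PRELIMINARIES

The function $\frac12\|\cdot\|^2$ is Fréchet differentiable with derivative $J$, and $J(\lambda x)=\lambda Jx$ for $\lambda\in\mathbb R$. We use the following standard facts; for (2), see [22, Theorem 2].

(1) $\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.

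(2) For each $M>0$ there is a continuous strictly increasing $\varphi_M:[0,\infty)\to[0,\infty)$ with $\varphi_M(0)=0$ such that, for $\|x\|,\|y\|\le M$ and $t\in[0,1]$,
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\varphi_M(\|x-y\|).$$

(3) For each $M>0$ there is a nondecreasing $\kappa_M$ with $\kappa_M(0+)=0$ such that $\|Jx-Jy\|\le\kappa_M(\|x-y\|)$ for $\|x\|,\|y\|\le M$.

**Lemma 2.1.** [13] *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\xi_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\xi_n\to0$. Then $a_n\to0$.*

**Lemma 2.2.** [23, 24] *A retraction $Q$ of $C$ onto $K\subset C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(p-Qx)\rangle\le0$ for all $x\in C$ and $p\in K$.*

For a nonempty bounded set $D\subset C$ and $u,x\in C$, put
$$g_D(x;u)=\sup_{p\in D}\big\{\|x-p\|^2-\|u-p\|^2\big\}.$$
The function $g_D(\cdot;u)$ is convex, continuous and coercive. If $x$ and $y$ are within $M$ of every point of $D$, fact (2) gives
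$$g_D\Big(\frac{x+y}2;u\Big)\le\frac12g_D(x;u)+\frac12g_D(y;u)-\frac14\varphi_M(\|x-y\|). \tag{2.1}$$
Since $E$ is reflexive, $g_D(\cdot;u)$ has exactly one minimizer on $C$, which we denote by $R_Du$. Taking $y=R_Du$ in (2.1), we obtain
$$g_D(x;u)\ge g_D(R_Du;u)+\tfrac12\varphi_M(\|x-R_Du\|). \tag{2.2}$$

**Lemma 2.3.** *Let $D$ and $D_0\supset D_1\supset\cdots$ be nonempty bounded subsets of $C$, and let $u\in C$. Then*

(i) *$\|R_Du-p\|\le\|u-p\|$ for all $p\in D$;*

(ii) *$R_D(R_Du)=R_Du$;*

(iii) *if $u_n\in C$ and $u_n\to u$, then $\{R_{D_n}u_n\}$ converges strongly;*

(iv) *if $E$ is a Hilbert space and $D$ is closed and convex, then $R_Du=P_Du$.*

*Proof.* (i) This is the inequality $g_D(R_Du;u)\le g_D(u;u)=0$.

(ii) Let $x=R_Du$. By (i), $g_D(R_Dx;u)\le g_D(x;u)$. Uniqueness of the minimizer gives $R_Dx=x$.

(iii) By (i), the points $c_n=R_{D_n}u_n$ are bounded. Let $M$ bound the distances from $u,u_n,c_n$ to all points of $D_0$, and set $\theta_n=2M\|u_n-u\|$. The numbers $m_n=\min_Cg_{D_n}(\cdot;u)$ are nonincreasing and at least $-M^2$, so they converge. Since $|g_{D_n}(\cdot;u_n)-g_{D_n}(\cdot;u)|\le\theta_n$, we have
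$$g_{D_l}(c_n;u)\le g_{D_n}(c_n;u)\le m_n+2\theta_n,\qquad l\ge n.$$
Apply (2.1) to $D_l,c_n,c_l$. Its left side is at least $m_l$, and hence
$$\varphi_M(\|c_n-c_l\|)\le2(m_n-m_l)+4(\theta_n+\theta_l).$$
Thus $\{c_n\}$ is a Cauchy sequence.

(iv) For $y=P_Du$, the projection inequality gives $g_D(y;u)\le-\|u-y\|^2$. Taking $p=y$ in the supremum gives $g_D(x;u)\ge-\|u-y\|^2$ for every $x$. □

From now on, $x_0\in C$ is fixed, $\mathbb B_r$ is the closed ball of radius $r$ about $x_0$, and $t_k=1/(k+2)$. The bound in the next lemma is independent of the set $D$, which need not be convex.

**Lemma 2.4.** *For each $r>0$ there is a sequence $\omega_j\to0$, depending only on $r$ and $\kappa_{2r}$, with the following properties. Let $D\subset\mathbb B_r$ be nonempty and let $\{c_k\}\subset E$ satisfy*
$$\|c_{k+1}-p\|\le\|t_kx_0+(1-t_k)c_k-p\|,\qquad\forall p\in D,\ k\ge0. \tag{2.3}$$

(i) *If $\operatorname{dist}(c_k,D)\le2t_k^2$ for all $k<N$, then $\|c_N-c_j\|\le\omega_j$ for all $j<N$.*

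(ii) *If $D=K\cap\mathbb B_r$ with $K$ convex, and $c_k\to x^*\in K$ with $\|x^*-x_0\|<r$, then $\langle x_0-x^*,J(p-x^*)\rangle\le0$ for all $p\in K$.*

*Proof.* Put $L=r+3$, $\kappa=\kappa_{2r}$ and $\beta_i=4L\kappa(2Lt_i)+8L^2t_i$. Define
$$a_0=4r^2,\qquad a_{i+1}=e^{-2t_i}a_i+(1-e^{-2t_i})\beta_i,\qquad\omega_j=\sqrt{a_j}+Lt_j+3t_j^2. \tag{2.4}$$
Lemma 2.1 shows that $\omega_j\to0$.

(i) By translation we may assume $x_0=0$. For $k<N$, choose $p_k\in D$ with $\|p_k-c_k\|\le3t_k^2$. For $k\le N-2$ and $p\in D$, (2.3) gives
$$\|p_{k+1}-p\|\le\|(1-t_k)p_k-p\|+6t_k^2. \tag{2.5}$$
Taking $p=p_k$, we see that $v_k=(p_{k+1}-p_k)/t_k$ satisfies $\|v_k\|\le L$. Likewise, (2.3) with $p=p_{N-1}$ gives
$$\|c_N-p_{N-1}\|\le Lt_{N-1}. \tag{2.6}$$
Square (2.5), note that $\|(1-t_k)p_k-p\|\le2r$, and use facts (1) and (3):
$$\begin{aligned}\|p_k-p\|^2+2t_k\langle v_k,J(p_k-p)\rangle&\le\|p_{k+1}-p\|^2\le\|p_k-p-t_kp_k\|^2+24Lt_k^2\\&\le\|p_k-p\|^2-2t_k\langle p_k,J(p_k-p)\rangle+2t_kr\kappa(rt_k)+24Lt_k^2.\end{aligned}$$
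Therefore
$$\langle v_k+p_k,J(p_k-p)\rangle\le r\kappa(rt_k)+12Lt_k,\qquad\forall p\in D.$$
Let $i\le k\le N-2$. Add this inequality with $p=p_i$ to the corresponding one for the index $i$ with $p=p_k$. We get
$$\langle v_k-v_i,J(p_k-p_i)\rangle\le-\|p_k-p_i\|^2+2r\kappa(rt_i)+24Lt_i. \tag{2.7}$$

Set $s_0=0$ and $s_{k+1}=s_k+t_k$. Let $\gamma:[0,s_{N-1}]\to\mathbb B_r$ be the piecewise affine curve with nodes $\gamma(s_k)=p_k$. Fix $j<N$ and put
$$h=s_{N-1}-s_j,\qquad d(s)=\gamma(s+h)-\gamma(s),\qquad f(s)=\|d(s)\|^2,\qquad0\le s\le s_j.$$
The function $f$ is Lipschitz. For almost every $s$ there are $i\le k\le N-2$ with $s\in(s_i,s_{i+1})$ and $s+h\in(s_k,s_{k+1})$. Then $\|d(s)-(p_k-p_i)\|\le2Lt_i$, and so $f(s)\le\|p_k-p_i\|^2+8rLt_i$. By fact (3) and (2.7),
$$\begin{aligned}\tfrac12f'(s)&=\langle v_k-v_i,Jd(s)\rangle\\&\le-\|p_k-p_i\|^2+2r\kappa(rt_i)+24Lt_i+2L\kappa(2Lt_i)\le-f(s)+\beta_i.\end{aligned}$$
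Integration yields $f(s_{i+1})\le e^{-2t_i}f(s_i)+(1-e^{-2t_i})\beta_i$ for $i<j$. As $f(0)\le a_0$, we conclude that $\|p_{N-1}-p_j\|^2=f(s_j)\le a_j$. Together with (2.6) and $\|p_j-c_j\|\le3t_j^2$, this proves (i).

(ii) Let $p\in D$ and $u_k=t_kx_0+(1-t_k)c_k$. By (2.3) and fact (1),
$$\|c_{k+1}-p\|^2\le\|c_k-p\|^2-2t_k\langle x_0-c_k,J(p-u_k)\rangle.$$
The pairing tends to $\langle x_0-x^*,J(p-x^*)\rangle$. This limit cannot be positive, because $\sum t_k=\infty$. For arbitrary $p\in K$, apply the result to $x^*+\lambda(p-x^*)$, which lies in $D$ for small $\lambda>0$, and divide by $\lambda$. □

We now define the selection rule. For a nonempty bounded $D\subset C$, set
$$c_0(D)=R_Dx_0,\qquad c_{k+1}(D)=R_D\big(t_kx_0+(1-t_k)c_k(D)\big),\qquad e_k(D)=\operatorname{dist}(c_k(D),D).$$
By Lemma 2.3 (i), these points satisfy (2.3). By induction, $\|c_k(D)-p\|\le\|x_0-p\|$ for $p\in D$, whence
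$$\|c_k(D)-x_0\|\le2\operatorname{dist}(x_0,D). \tag{2.8}$$
Given nonempty sets $C\supset C_0\supset C_1\supset\cdots$, let
$$r_n=\lfloor2\operatorname{dist}(x_0,C_n)\rfloor+2,\qquad D_n=C_n\cap\mathbb B_{r_n},\qquad k_0=0.$$
For $n\ge1$, call an index $k<n$ *active at time $n$* if
$$e_k(D_n)>2t_k^2,\qquad\text{or}\qquad k=k_{n-1}\ \text{ and }\ e_k(D_n)>t_k^2.$$
Let $k_n$ be the least active index, with $k_n=n$ if there is none, and define
$$\Pi_nx_0=c_{k_n}(D_n). \tag{2.9}$$
Thus we stop at the first point that lies too far from $D_n$. The lower threshold at $k_{n-1}$ prevents the index from oscillating. The point $\Pi_nx_0$ is determined by $x_0,C,C_1,\dots,C_n$ and requires no evaluation of $S$, $T$ or $F$.

**Lemma 2.5.** *Suppose that every $C_n$ contains a fixed nonempty convex set $K$, and let $x_n=\Pi_nx_0$ for $n\ge1$. Then*

(i) *$D_{n+1}\subset D_n$ for all large $n$, and $\{x_n\}$ converges strongly to some $x^*\in C$;*

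(ii) *if $x^*\in K$, then $\langle x_0-x^*,J(p-x^*)\rangle\le0$ for all $p\in K$;*

(iii) *if $\{z_n\}\subset C$ is bounded and $\limsup_ng_{D_n}(z_n;x^*)\le0$, then $z_n\to x^*$.*

*Proof.* The integers $r_n$ are nondecreasing and bounded. Hence $r_n=r$ for $n\ge n_0$, and the sets $D_n$, $n\ge n_0$, decrease and contain $K\cap\mathbb B_r$. Since $\operatorname{dist}(x_0,D_n)=\operatorname{dist}(x_0,C_n)$, (2.8) gives $\|x_n-x_0\|\le r-1$.

By Lemma 2.3 (iii) and induction on $k$, the limits $\bar c_k=\lim_nc_k(D_n)$ exist. The distances $\operatorname{dist}(\bar c_k,D_n)$ are bounded and nondecreasing for $n\ge n_0$, so $\bar e_k=\lim_ne_k(D_n)$ exists too. We prove (i) and (ii) in two cases.

*Case 1: $k=\liminf_nk_n<\infty$.* We claim that $k_n=k$ for all large $n$. Otherwise $k_{n-1}\ne k=k_n$ for infinitely many $n$, which forces $\bar e_k\ge2t_k^2$. Then, for all large $n$, we have both $e_k(D_n)>t_k^2$ and $k_n\ge k$. For such $n$, $k_{n-1}=k$ implies $k_n=k$. So $k_n$ is eventually equal to $k$, a contradiction.

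It follows that $x_n\to x^*=\bar c_k$ and $\bar e_k\ge t_k^2$. If $x^*$ were in $K$, it would belong to $D_n$ for all $n\ge n_0$, giving $\bar e_k=0$. Thus $x^*\notin K$, and (ii) holds vacuously.

*Case 2: $k_n\to\infty$.* No index $k<k_n$ is active at time $n$, so $e_k(D_n)\le2t_k^2$ for these $k$. Lemma 2.4 (i) gives $\|x_n-c_j(D_n)\|\le\omega_j$ for $j<k_n$. Consequently,
$$\limsup_{n\to\infty}\|x_n-\bar c_j\|\le\omega_j,\qquad\forall j\ge0.$$
Hence $\{x_n\}$ is a Cauchy sequence, and $\bar c_j$ tends to its limit $x^*$. Letting $n\to\infty$ in (2.3) shows that $\{\bar c_k\}$ satisfies (2.3) for $p\in K\cap\mathbb B_r$. Since $\|x^*-x_0\|<r$, Lemma 2.4 (ii) proves (ii).

For (iii), Lemma 2.3 (ii) gives $R_{D_n}x_n=x_n$. Use (2.2) with $u=x_n$ and a sufficiently large $M$ independent of $n$:
$$\tfrac12\varphi_M(\|z_n-x_n\|)\le g_{D_n}(z_n;x_n)\le g_{D_n}(z_n;x^*)+2M\|x_n-x^*\|.$$
Therefore $z_n-x_n\to0$. □

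## 3. THE INERTIAL SHRINKING ALGORITHM WITHOUT EXTRAPOLATING STEP

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $S,T,F:C\to C$ be closed quasi-nonexpansive mappings with $\Upsilon=\mathrm{Fix}(F)\cap\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\ne\emptyset$. Suppose that*

(C1) *$\{\delta_n\}$ is bounded and chosen so that $w_n$ below lies in $C$ (the latter is automatic if $C=E$);*

(C2) *$\psi_n,\nu_n\in[0,1]$ and $\limsup_n\psi_n(1-\psi_n)\nu_n(1-\nu_n)>0$.*

*Take $x_{-1},x_0,z_0\in C$ and a set $C_0$ with $\Upsilon\subset C_0\subset C$, for example $C_0=C$. With $\Pi_n$ as in (2.9), let*
$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\psi_n)w_n+\psi_n(\nu_nSz_n+(1-\nu_n)Tz_n),\\ z_{n+1}=Fy_n,\\ C_{n+1}=\{p\in C_n:\|z_{n+1}-p\|^2\le(1-\psi_n)\|w_n-p\|^2+\psi_n\|z_n-p\|^2\},\\ x_{n+1}=\Pi_{n+1}x_0,\quad n\ge0.\end{cases} \tag{3.1}$$
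*Then there is a unique sunny nonexpansive retraction $Q_\Upsilon$ of $C$ onto $\Upsilon$, and both $\{x_n\}$ and $\{z_n\}$ converge strongly to $Q_\Upsilon x_0$.*

*Proof.* We proceed in four steps.

**Step 1.** *The set $\Upsilon$ is closed and convex, and $\Upsilon\subset C_n$ for all $n$.* It is closed because the mappings are closed. Let $x$ lie on the segment joining $p,p'\in\Upsilon$, and let $U\in\{S,T,F\}$. Then
$$\|p-p'\|\le\|p-Ux\|+\|Ux-p'\|\le\|p-x\|+\|x-p'\|=\|p-p'\|.$$
Equality holds term by term, and strict convexity gives $Ux=x$. So $\Upsilon$ is convex. For $u\in\Upsilon$, convexity of $\|\cdot\|^2$ yields
$$\|z_{n+1}-u\|^2\le\|y_n-u\|^2\le(1-\psi_n)\|w_n-u\|^2+\psi_n\|z_n-u\|^2. \tag{3.2}$$
By induction, $\Upsilon\subset C_n$ and the algorithm is well defined.

**Step 2.** *The sequences $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ have a common strong limit.* Lemma 2.5 (i), with $K=\Upsilon$, gives $x_n\to x^*\in C$. By (C1), $w_n\to x^*$. By (3.2), $\|z_{n+1}-u\|\le\max\{\|w_n-u\|,\|z_n-u\|\}$, so $\{z_n\}$ is bounded.

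Fix $u\in\Upsilon$. Let $M$ bound the distances from $x^*,w_n,z_n$ to $u$ and to all points of $\bigcup_lD_l$. Put $a_n=\max\{g_{D_n}(z_n;x^*),0\}$. For large $n$ and $p\in D_{n+1}\subset D_n$, the definition of $C_{n+1}$ gives
$$\begin{aligned}\|z_{n+1}-p\|^2-\|x^*-p\|^2&\le(1-\psi_n)\big(\|w_n-p\|^2-\|x^*-p\|^2\big)+\psi_n\big(\|z_n-p\|^2-\|x^*-p\|^2\big)\\&\le2M(1-\psi_n)\|w_n-x^*\|+\psi_na_n.\end{aligned}$$
Taking the supremum over $p$, we obtain
$$a_{n+1}\le\psi_na_n+2M(1-\psi_n)\|w_n-x^*\|.$$
Condition (C2) implies $\sum(1-\psi_n)=\infty$. Hence $a_n\to0$ by Lemma 2.1, and $z_n\to x^*$ by Lemma 2.5 (iii).

**Step 3.** *The limit $x^*$ belongs to $\Upsilon$.* Write $v_n=\nu_nSz_n+(1-\nu_n)Tz_n$. Two applications of fact (2) sharpen (3.2) to
$$\begin{aligned}&\psi_n(1-\psi_n)\varphi_M(\|w_n-v_n\|)+\psi_n\nu_n(1-\nu_n)\varphi_M(\|Sz_n-Tz_n\|)\\&\qquad\le(1-\psi_n)\|w_n-u\|^2+\psi_n\|z_n-u\|^2-\|z_{n+1}-u\|^2.\end{aligned}$$
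The right side tends to $0$ by Step 2. By (C2), both coefficients on the left stay away from $0$ along some subsequence. Along it, $w_n-v_n\to0$ and $Sz_n-Tz_n\to0$, so $Sz_n$, $Tz_n$ and $y_n$ tend to $x^*$. Also $Fy_n=z_{n+1}\to x^*$. Since the three mappings are closed, $x^*\in\Upsilon$.

**Step 4.** *The retraction exists and $x^*=Q_\Upsilon x_0$.* By Step 3 and Lemma 2.5 (ii),
$$\langle x_0-x^*,J(p-x^*)\rangle\le0,\qquad\forall p\in\Upsilon. \tag{3.3}$$
If $x'\in\Upsilon$ also satisfies (3.3), adding the two inequalities gives $\|x^*-x'\|^2\le0$. The argument applies to every $x_0\in C$, for instance with $\delta_n=0$ and $\psi_n=\nu_n=1/2$. Thus (3.3) defines a mapping $Q_\Upsilon:x_0\mapsto x^*$ from $C$ to $\Upsilon$. For $x_0\in\Upsilon$, the choice $p=x_0$ gives $x^*=x_0$, so $Q_\Upsilon$ is a retraction. By Lemma 2.2, it is the unique sunny nonexpansive one. □

**Remark 3.1.** (i) Theorem 3.1 contains [2, Theorem 3.1], with the same iterates. If $E$ is a Hilbert space and $C_0$ is closed and convex, then so are all $C_n$ and $D_n$. Lemma 2.3 (iv) and the sunny property of $P_{D_n}$ give $c_k(D_n)=P_{D_n}x_0=P_{C_n}x_0$ for every $k$. Hence (3.1) is (1.3), and $Q_\Upsilon=P_\Upsilon$. The mappings in [2] are defined on a closed convex set $C'$. To cover all bounded $\{\delta_n\}$, take $C=E$ and $C_0=C'$, and use $SP_{C'}$, $TP_{C'}$ and $FP_{C'}$.

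(ii) For problems (1.1) and (1.2), take $C=E$ and $F=(I+\mu B)^{-1}(I-\mu A)$. This mapping is closed and quasi-nonexpansive if $A$ is continuous and
$$\|(I-\mu A)x-(I-\mu A)p\|\le\|x-p\|,\qquad\forall x\in E,\ p\in\Phi.$$
In $L^q$ with $q\ge2$, this holds when $\langle Ax-Ay,J(x-y)\rangle\ge\chi\|Ax-Ay\|^2$ for all $x,y$ and $0<\mu\le2\chi/(q-1)$. It follows from the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(q-1)\|y\|^2$; see [22].

## 4. THE INERTIAL SHRINKING ALGORITHM

**Theorem 4.1.** *Let $E,C,S,T,F,\Upsilon$ and $C_0$ be as in Theorem 3.1, and assume* (C1) *and* (C2). *Take $x_{-1},x_0\in C$ and let*
$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\psi_n)w_n+\psi_n(\nu_nSw_n+(1-\nu_n)Tw_n),\\ z_n=Fy_n,\\ C_{n+1}=\{p\in C_n:\|z_n-p\|\le\|w_n-p\|\},\\ x_{n+1}=\Pi_{n+1}x_0,\quad n\ge0.\end{cases} \tag{4.1}$$
*Then both $\{x_n\}$ and $\{z_n\}$ converge strongly to $Q_\Upsilon x_0$.*

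*Proof.* **Step 1.** For $u\in\Upsilon$ we have $\|z_n-u\|\le\|y_n-u\|\le\|w_n-u\|$. Hence every $C_n$ contains the convex set $\Upsilon$.

**Step 2.** Lemma 2.5 (i) and (C1) give $x_n\to x^*$ and $w_n\to x^*$. By Step 1, $\{z_n\}$ is bounded. The sets $D_n$ are uniformly bounded, so
$$g_{D_{n+1}}(z_n;x^*)\le g_{D_{n+1}}(w_n;x^*)\to0.$$
Lemma 2.5 (iii), applied to $\{z_{n-1}\}$, shows that $z_n\to x^*$.

**Step 3.** Put $v_n=\nu_nSw_n+(1-\nu_n)Tw_n$. For $u\in\Upsilon$ and $M$ large enough, fact (2) gives
$$\psi_n(1-\psi_n)\varphi_M(\|w_n-v_n\|)+\psi_n\nu_n(1-\nu_n)\varphi_M(\|Sw_n-Tw_n\|)\le\|w_n-u\|^2-\|z_n-u\|^2\to0.$$
By (C2), the points $Sw_n$, $Tw_n$, $y_n$ and $Fy_n$ tend to $x^*$ along a subsequence. Closedness gives $x^*\in\Upsilon$.

**Step 4.** Lemma 2.5 (ii) yields (3.3), so $x^*=Q_\Upsilon x_0$. □

By the argument of Remark 3.1 (i), this theorem contains [2, Theorem 4.1].

## 5. THE EXPLICIT ALGORITHM

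The min–max problems can be avoided if one knows a number $r>2\operatorname{dist}(x_0,\Upsilon)$ and the functions $\varphi_r$ and $\kappa_{2r}$. The following algorithm has no inertial term. Each step uses finitely many norms, convex combinations and evaluations of the mappings and moduli. Its use of midpoints recalls Kakutani's proof of the Banach–Saks property [25], and its output rule is of Lepskii's type [26].

Put $U=\frac12F+\frac14S+\frac14T$. For $u\in C$, set $V_0u=u$ and $b_0=0$, and define
$$b_{m+1}=\max_{0\le i\le m}\Big\{\frac{b_i+b_m}2+\frac14\varphi_r(\|V_iu-UV_mu\|)\Big\},\qquad V_{m+1}u=\frac{V_{i_m}u+UV_mu}2, \tag{5.1}$$
where $i_m$ is the least maximizing index. Let $W_{n,k}u=V_mu$, where $m\le n$ is the least index such that $\|V_iu-V_mu\|\le2t_k^2$ for all $m\le i\le n$.

**Theorem 5.1.** *Let $E,C,S,T,F$ and $\Upsilon$ be as in Theorem 3.1. Let $x_0\in C$ and $r>2\operatorname{dist}(x_0,\Upsilon)$, and let $\omega_j$ be given by (2.4). For $n\ge1$, define*
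$$\begin{cases}c_{n,0}=W_{n,0}x_0,\\ c_{n,k+1}=W_{n,k+1}(t_kx_0+(1-t_k)c_{n,k}),\quad0\le k<n,\\ N_n=\max\{N\le n:\|c_{n,N}-c_{n,j}\|\le\omega_j\ \text{for all } j<N\},\\ x_n=c_{n,N_n}.\end{cases} \tag{5.2}$$
*Then $\{x_n\}$ converges strongly to $Q_\Upsilon x_0$.*

*Proof.* Set $D=\Upsilon\cap\mathbb B_r$ and
$$G=\{x\in C:\|x-p\|\le\|x_0-p\|,\ \forall p\in D\}.$$
The set $G$ is closed, convex and invariant under $U$, and it contains $x_0$. So it contains every point generated by (5.2). Each $x\in G$ satisfies $\|x-x_0\|\le2\operatorname{dist}(x_0,\Upsilon)<r$. In particular, $G\cap\Upsilon\subset D$.

**Step 1.** *For $u\in G$, the sequence $\xi_m=V_mu$ converges to a point of $D$.* Fact (2) and induction give
$$\|\xi_m-p\|^2+b_m\le\|u-p\|^2\le r^2,\qquad\forall p\in D. \tag{5.3}$$
The choice $i=m$ in (5.1) shows that $b_m$ is nondecreasing, so it has a finite limit $b$. Again by (5.1),
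$$\varphi_r(\|\xi_i-U\xi_m\|)\le4(b-b_i),\qquad i\le m.$$
Hence $\{U\xi_m\}$ is a Cauchy sequence, and $\{\xi_m\}$ has the same limit $\xi\in G$. For $p\in D$, fact (2) gives
$$\tfrac14\varphi_r\big(\|F\xi_m-\tfrac12(S\xi_m+T\xi_m)\|\big)+\tfrac18\varphi_r(\|S\xi_m-T\xi_m\|)\le\|\xi_m-p\|^2-\|U\xi_m-p\|^2\to0.$$
Thus $F\xi_m$, $S\xi_m$ and $T\xi_m$ tend to $\xi$, and $\xi\in G\cap\Upsilon\subset D$.

**Step 2.** *For each $k$, the point $c_{n,k}$ is eventually independent of $n$.* Fix $u\in G$ and $k$. The index $m$ that defines $W_{n,k}u$ is nondecreasing in $n$, and it is bounded because $\{V_mu\}$ converges. So $W_{n,k}u$ is eventually constant, with a value within $2t_k^2$ of $\lim_mV_mu\in D$. By induction on $k$, there is $\bar c_k$ with $c_{n,k}=\bar c_k$ for all large $n$ and $\operatorname{dist}(\bar c_k,D)\le2t_k^2$. By (5.3), $\{\bar c_k\}$ satisfies (2.3).

**Step 3.** *Identification of the limit.* Lemma 2.4 (i) gives $\|\bar c_N-\bar c_j\|\le\omega_j$ for $j<N$. Hence $\bar c_j\to x^*\in G\cap\Upsilon$, and Lemma 2.4 (ii) shows that $x^*=Q_\Upsilon x_0$. The same bounds show that each fixed $N$ passes the test in (5.2) for large $n$, so $N_n\to\infty$. Therefore $\limsup_n\|x_n-\bar c_j\|\le\omega_j$ for every $j$, and $x_n\to x^*$. □

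## 6. EXAMPLES

The first two examples show what changes outside Hilbert spaces. The third compares our algorithms with Halpern's iteration.

**Example 6.1.** Equip $\mathbb R^2$ with the $\ell^4$ norm, and let $z=(1,2)$ and $w=-z$. The inequality $\|z-p\|\le\|w-p\|$ reads
$$p_1^3+p_1+2p_2^3+8p_2\ge0.$$
It holds at $(0,0)$ and at $(2,-1)$, but not at their midpoint. So inequalities of the form used in (3.1) and (4.1) can define nonconvex sets.

**Example 6.2.** Let $C=E=L^4[0,1]$, and let $\bar x$ be the constant function with value $\int_0^1x$. For an arbitrary, possibly discontinuous, function $\theta:E\to[\frac12,1]$, put
$$Tx=(1-\theta(x))x+\theta(x)\bar x,\qquad S=F=I.$$
Then $\Upsilon$ consists of the constants. The mapping $T$ is quasi-nonexpansive, and it is closed because $\|x-Tx\|\ge\frac12\|x-\bar x\|$. Since $J$ maps constants to constants, (3.3) gives $Q_\Upsilon x=\bar x$. If $x_0$ is the indicator function of $[0,\frac19]$, our algorithms converge to $\frac19$, whereas the constant nearest to $x_0$ is $\frac13$. So the limit need not be the nearest solution.

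**Example 6.3.** Let $C=E=L^4[0,1]$, let $\lambda\in(0,1)$, and let $a$ be the constant function $4$. We construct a continuous, demiclosed, quasi-nonexpansive $T$ for which the relaxed Halpern iteration
$$u_{n+1}=\frac1{n+1}a+\frac n{n+1}\big((1-\lambda)u_n+\lambda Tu_n\big),\qquad n\ge N, \tag{6.1}$$
does not converge strongly for suitable $N$ and $u_N$.

For $n\ge3$, put $\sigma_n=\log\log n$ and $u_n(s)=\cos(\sigma_ns)+\cos(2\sigma_ns)$. Expanding into trigonometric sums, we find
$$u_n\rightharpoonup0,\qquad\int_0^1u_n^3\to\frac34,\qquad\int_0^1u_n^4\to\frac94.$$
The functions $u_n$ are distinct, and $\{u_n\}$ has no strongly convergent subsequence. Moreover, $\|u_{n+1}-u_n\|_\infty=o(1/n)$. Relation (6.1) holds exactly when $Tu_n=h_n$, where
$$h_n=u_n+\frac1\lambda\Big(u_{n+1}-u_n-\frac{a-u_{n+1}}n\Big)=u_n-\frac{a-u_n}{\lambda n}+o(1/n)$$
uniformly on $[0,1]$. Consequently,
$$\|h_n\|^4=\|u_n\|^4-\frac4{\lambda n}\int_0^1(a-u_n)u_n^3+o(1/n)=\|u_n\|^4-\frac3{\lambda n}+o(1/n).$$
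Choose $N$ such that $\|h_n\|<\|u_n\|$ for $n\ge N$. Then choose $0<\rho_n<\min\{1/n,\|u_n\|-\|h_n\|\}$ so that the closed balls with centers $u_n$ and radii $\rho_n$ are disjoint. This family of balls is locally finite, so
$$Tx=\sum_{n\ge N}\max\{0,1-\|x-u_n\|/\rho_n\}\,h_n$$
is continuous. It satisfies $Tu_n=h_n$, $T0=0$, and $\|Tx\|<\|x\|$ for $x\ne0$. Thus $T$ is quasi-nonexpansive with $\mathrm{Fix}(T)=\{0\}$.

To check demiclosedness, let $\xi_m\rightharpoonup\xi$ and $\xi_m-T\xi_m\to0$. After passing to a subsequence, one of three cases occurs.

(a) All $\xi_m$ lie outside the balls. Then $T\xi_m=0$, so $\xi=0$.

(b) The $\xi_m$ lie in balls whose indices tend to infinity. Then $\xi_m\rightharpoonup0$, so $\xi=0$.

(c) All $\xi_m$ lie in one ball. Then $T\xi_m$ stays in a compact segment, so a subsequence of $\{\xi_m\}$ converges strongly, and $T\xi=\xi$.

Hence $T$ is demiclosed, yet (6.1) has no strong limit. For the same $T$, with $S=F=I$, Theorems 3.1, 4.1 and 5.1 give strong convergence to $0$ from every initial point.

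## References

[1] A. Moudafi, P.E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. 2006 (2006), 95453.

[2] B. Tan, S. Xu, Strong convergence of two inertial projection algorithms in Hilbert spaces, J. Appl. Numer. Optim. 2 (2020), 171–186.

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[4] Y.V. Malitsky, V.V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim. 61 (2015), 193–202.

[5] K.R. Kazmi, R. Ali, S. Yousuf, M. Shahzad, A hybrid iterative algorithm for solving monotone variational inclusion and hierarchical fixed point problems, Calcolo 56 (2019), 34.

[6] Z. Zhou, B. Tan, S. Li, An inertial shrinking projection algorithm for split common fixed point problems, arXiv:2004.04321.

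[7] M. Marques Alves, J.E. Navarro Caballero, M. Geremia, R.T. Marcavillaca, A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities, arXiv:2407.03485.

[8] S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005), 257–266.

[9] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356–363.

[10] S. Matsushita, W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput. 196 (2008), 422–425.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[12] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

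[13] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[14] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstr. Appl. Anal. 2012 (2012), 109236.

[15] S. He, H.K. Xu, Q.L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, arXiv:2505.10807.

[16] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.

[17] P.E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010), 74–79.

[18] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[19] B. Beauzamy, B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, J. Funct. Anal. 24 (1977), 107–139.

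[20] M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972), 206–208.

[21] T. Kato, Nonlinear semigroups and evolution equations, J. Math. Soc. Japan 19 (1967), 508–520.

[22] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[23] R.E. Bruck, Nonexpansive projections on subsets of Banach spaces, Pacific J. Math. 47 (1973), 341–355.

[24] S. Reich, Asymptotic behavior of contractions in Banach spaces, J. Math. Anal. Appl. 44 (1973), 57–70.

[25] S. Kakutani, Weak convergence in uniformly convex spaces, Tôhoku Math. J. 45 (1939), 188–193.

[26] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1991), 454–466.
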